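# Noise Costs No More Than a Few Deleted Images: Translation Synchronization on Bounded-Degree Graphs with Random Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rigidity theory decides from the graph alone which image locations are determined by exact relative directions. This paper shows that the same test governs noisy and corrupted directions. We fix any graph of bounded degree and then draw the $n$ locations independently from bounded densities on the unit ball of $\mathbb R^3$. An adversary perturbs every direction by at most $\sigma$ and replaces $\delta n$ directions.

One convex program then recovers every rigid subgraph that avoids a set of $\varepsilon n$ exceptional images. Each is recovered up to its own scale and translation, with error $K(\sigma+\delta)$ per image. The constant $K$ depends only on $\varepsilon$ and the degree and density bounds. No spectral gap is assumed. For every outlier budget, we also determine how many locations the data fix to within $O(\sigma)$, up to a change of $\varepsilon n$ in the budget. As consequences, four directions per image suffice on random regular graphs to recover any fixed fraction below one of the locations, and stable recovery on Erdős–Rényi graphs begins exactly at the rigidity percolation threshold.

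## 1. Introduction

Translation synchronization asks for the locations of $n$ images, given the directions between them along the edges of a graph. For exact directions and generic locations, Whiteley [8] characterized uniqueness by counting edges. Real directions contain noise and outliers, and the count says nothing about how much these are amplified.

He, Ruan and Huang [1] treat the two issues separately. They look for a topological condition for uniqueness, and they state a robust recovery condition in terms of the fifth eigenvalue $\lambda_5$ of a connection Laplacian. On graphs of bounded degree the two do not meet. With uniformly random locations, $\lambda_5$ tends to zero on every such graph (Remark 1), so that condition eventually admits no outlier and no fixed noise level. Other published guarantees for adversarial outliers use random graphs whose degrees grow polynomially in $n$ [4, 5, 6]. This leaves a basic question: which sparse graphs tolerate a constant noise level and a constant fraction of outliers?

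This paper answers the question for bounded degrees and independent locations with bounded densities. The main result, Theorem 1, is a stable form of Whiteley's theorem. For any approximate solution of the direction constraints, one can delete $\varepsilon n$ images so that every remaining rigid subgraph amplifies the residuals by at most a constant. The constant does not depend on the graph or on its size.

The theorem yields a polynomial-time estimator with error $O(\sigma+\delta)$ on those subgraphs (Theorem 2). It also yields a topological condition that is necessary and sufficient for the data to fix almost all locations to within $O(\sigma)$ despite a constant fraction of outliers (Theorem 3 and Corollary 1). Under the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, the term $\delta$ cannot be dropped from Theorem 2 by any efficient algorithm (Theorem 4). Section 5 derives sharp thresholds for two graph models.

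## 2. Related Work

The relevant literature falls into three groups.

### 2.1. Translation synchronization

Özyeşil, Singer and Basri [2] brought parallel rigidity to this problem. Their stability bound, like that of [1], deteriorates as $\lambda_5\to0$. ShapeFit [4] and LUD [3, 5] recover all locations exactly under adversarial outliers, for Gaussian locations on Erdős–Rényi graphs with degree at least of order $\sqrt n$. Cycle-Sync [6] and TriDE [7] rely on triangles. Our conclusion is approximate and omits a few images, but it applies to every graph of bounded degree, including graphs without short cycles. Our program combines the objective of [4] with a soft version of the length constraint of [3].

### 2.2. Rigidity theory

We use the rank function of [8] and a way of counting rigid pieces due to Lovász and Yemini [9]. For distance constraints, rigidity transitions in sparse random graphs are studied in [10, 11], without noise. Rigidity expanders [12] have a constant gap at specially chosen positions. Stability under noisy distances is known for random geometric graphs [13] and lateration graphs [14]. We know of no earlier result that turns generic rigidity into a bound independent of $n$ on all graphs of bounded degree.

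### 2.3. Proof techniques

Bounding the number of small singular values by a nonzero integral determinant follows Lück [15]. Using a linear surplus of constraints to make a failure exponentially unlikely has a precedent in work on random Reed–Solomon codes [16]. Randomly shifted grids and the count of faces of a hyperplane arrangement [17] are standard tools.

## 3. Problem Statement and Approach Overview

### 3.1. Problem Statement

Fix $\Delta\ge2$ and $\rho\ge1$. Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$. The locations $t_i$ are independent points of the unit ball of $\mathbb R^3$, each with density at most $\rho$. The densities may be different and unknown, and may depend on $G$. The graph is fixed before the locations are drawn.

For $x\in(\mathbb R^3)^V$ and $e=(i,j)$, write $x_e=x_i-x_j$. The input consists of unit vectors $v_e$ such that
$$\big\|v_e-t_e/\|t_e\|\big\|\le\sigma \tag{1}$$
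for all but $\delta n$ edges, called outliers. An adversary who knows $t$ chooses the entire input. The error of an estimate $x$ on a vertex set or subgraph $X$ is
$$\operatorname{err}(x,X)=\inf_{a>0,\ b\in\mathbb R^3}\ \max_{i\in X}\|ax_i+b-t_i\|.$$
It is always at most $1$.

### 3.2. Approach Overview

We start from the noiseless theory (Section 4.1). An approximate solution assigns a scale and a translation to each edge, and clustering these splits the graph into pieces that move almost rigidly. A collection of pieces with a surplus of constraints is exponentially unlikely to admit well-separated scales. This gives stability (Section 4.2). A convex program supplies an approximate solution that does not collapse (Section 4.3). Matching negative results follow in Section 4.4.

### 3.3. Notations

$P_e$ is the orthogonal projection onto $t_e^\perp$, and $y^+=\max(y,0)$. A *motion* is a map $m(p)=ap+b$ with $a\in\mathbb R$ and $b\in\mathbb R^3$. We identify it with $(a,b)\in\mathbb R^4$ and call $a$ its scale. $V(F)$ is the set of endpoints of an edge set $F$.

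## 4. Approach

### 4.1. Uniqueness of Translation Synchronization

Let $r(F)$ be the rank of the linear system $P_eu_e=0$, $e\in F$, for generic $t$. Our locations are generic almost surely. A nonempty $F$ is *rigid* if $r(F)=3|V(F)|-4$, that is, if every solution has the form $u_i=m(t_i)$ on $V(F)$ for one motion $m$. Complete graphs are rigid.

Whiteley's theorem [8] (see also [2, Theorem 2.1]), in its standard rank form, states that
$$r(F)=\min\sum_k\big(3|V(F_k)|-4\big), \tag{2}$$
where the minimum is over partitions of $F$ into nonempty classes $F_k$.

**Proposition 1.** *Every class of a minimizing partition in (2) is rigid. In a minimizing partition with the fewest classes, every rigid subset of $F$ lies in one class.*

*Proof:* See Section A. □

**Remark 1.** Rigidity does not give a spectral gap. Let the locations be uniform in the ball, and fix $\phi>0$. There are $\Omega(n)$ vertices with disjoint closed neighborhoods. With probability tending to one, five of them have all their edges within angle $\phi$ of the first coordinate axis. Moving these vertices along that axis gives a five-dimensional space on which $\sum_e\|P_eu_e\|^2\le\Delta\phi^2\|u\|^2$. Hence the eigenvalue $\lambda_5$ of [1], with unit weights, tends to zero in probability.

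### 4.2. Stability Analysis

Badly placed images of this kind are rare. The main theorem shows that deleting a few images removes every source of instability, whether local or global.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $K_0=K_0(\Delta,\rho,\varepsilon)$ such that, in the model of Section 3.1, the following holds with probability at least $1-e^{-n}$.*

*For every $u\in(\mathbb R^3)^V$ and $\mu\ge0$, there is a set $Z$ of at most $\varepsilon n$ vertices with this property. If $H$ is a rigid subgraph of $G-Z$ and $\|P_eu_e\|\le\mu$ on all edges of $H$, then some motion $m$ satisfies*
$$\max_{i\in V(H)}\|u_i-m(t_i)\|\le K_0\mu .$$

*Proof:* See Section B. □

No bound on $u$ is assumed. For $\mu=0$ the statement is the definition of rigidity.

### 4.3. Convex Translation Synchronization

Fix $\varepsilon\in(0,1)$. Choose $\kappa=\kappa(\Delta,\rho,\varepsilon)\in(0,1)$ so that, with probability at least $1-e^{-n}$, at most $\varepsilon n$ edges have $\|t_e\|\le2\kappa$. Section C.1 shows that this is possible. Consider the second-order cone program
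$$\min_x\ \sum_{e\in E}\|(I_3-v_ev_e^T)x_e\|\quad\text{s.t.}\quad\max_i\|x_i\|\le1,\quad\sum_{e\in E}(\kappa-v_e^Tx_e)^+\le2\varepsilon\kappa n. \tag{3}$$
If it is infeasible, output $x=0$. The program uses neither $\sigma$ nor $\delta$.

**Theorem 2.** *There is $K=K(\Delta,\rho,\varepsilon)$ such that, in the model of Section 3.1, the following holds with probability at least $1-2e^{-n}$. For every input and every output $x$ of (3), there is a set $Z$ of at most $7\varepsilon n$ vertices such that*
$$\operatorname{err}(x,H)\le K(\sigma+\delta)\quad\text{for every rigid subgraph }H\subseteq G-Z.$$

*Proof:* See Section C.1. □

### 4.4. Robust Recovery Conditions

Let $R(k)$ be the minimum, over all deletions of at most $k$ edges from $G$, of the number of vertices in a largest remaining rigid subgraph. If no edge remains, take this number to be $1$.

Call $x$ *admissible* if its points lie in the open unit ball, no edge has length zero, and at most $\varepsilon n$ edges have length at most $2\kappa$. This excludes collapsed configurations. Call $x$ a $(\sigma,k)$-*explanation* of the input if (1) holds with $x$ in place of $t$ on all but at most $k$ edges.

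**Theorem 3.** *There is $K=K(\Delta,\rho,\varepsilon)$ such that, in the model of Section 3.1, with probability at least $1-2e^{-n}$, the truth $t$ is admissible and the following hold for all $\sigma\ge0$ and all integers $k\ge0$.*

1. *Suppose $t$ and an admissible $x$ are $(\sigma,k)$-explanations of the same input. After deleting at most $2k+2\Delta\varepsilon n$ edges, every rigid subgraph $H$ has $\operatorname{err}(x,H)\le K\sigma$. In particular, this bound holds on a set of at least $R(2k+2\Delta\varepsilon n)$ images.*
2. *Some input has both $t$ and an admissible $x$ as $(0,k)$-explanations, with $\operatorname{err}(x,X)>0$ for every set $X$ of more than $R(2k)$ images.*

*Proof:* See Section C.2. □

Call a sequence of graphs $G_n$ on $n$ vertices *robustly rigid* if for every $\alpha>0$ there is $\delta>0$ with $R(\delta n)\ge(1-\alpha)n$ for all large $n$.

**Corollary 1.** *Consider a sequence $G_n$ in the model of Section 3.1. Each conclusion below holds with probability at least $1-2e^{-n}$.*

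1. *Suppose the sequence is robustly rigid, and let $\alpha>0$. There are $\varepsilon,\delta_0,K>0$ such that, for large $n$, program (3) has error at most $K(\sigma+\delta)$ on some $(1-\alpha)n$ images. If $\delta\le\delta_0$, every admissible $(\sigma,\delta n)$-explanation has error at most $K\sigma$ on some $(1-\alpha)n$ images.*
2. *Suppose it is not. Then there is $\alpha>0$ such that, for every $\delta>0$ and infinitely many $n$, some input with $\sigma=0$ and at most $\delta n$ outliers has an admissible $(0,\delta n)$-explanation that is exact on no set of $(1-\alpha)n$ images.*

*Proof:* Apply Theorems 2 and 3, noting that $7\varepsilon n$ vertices meet at most $7\Delta\varepsilon n$ edges. □

The error in Theorem 3 does not involve $\delta$, whereas the error in Theorem 2 does. This difference is computational. In the next statement, an algorithm reads polynomially many bits of its real input.

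**Theorem 4.** *Assume the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$. There are $\Delta,\rho,\varepsilon_0>0$ such that, for every $\delta>0$, no randomized polynomial-time algorithm has the following guarantee in the model of Section 3.1. Whenever $\sigma=0$ and there are at most $\delta n$ outliers, with probability at least $2/3$ its output has error at most $n^{-6}$ on every rigid subgraph avoiding some set of at most $\varepsilon_0n$ vertices.*

*Proof:* See Section C.3. □

## 5. Results on Sparse Graph Models

The remaining questions are purely combinatorial. We settle them for two models.

### 5.1. Four Directions per Image

**Proposition 2.** *Suppose that $G_n$ has degrees between $4$ and $\Delta$, edge expansion bounded below by a positive constant, and $o(n)$ cycles of each fixed length. Then the sequence is robustly rigid. No sequence of maximum degree at most $3$ is robustly rigid.*

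*Proof:* See Section D.1. □

Random 4-regular graphs satisfy these hypotheses with high probability. On them, program (3) recovers 99% of the locations to within $O(\sigma+\delta)$ from only $2n$ directions.

### 5.2. Erdős–Rényi Graphs

Let $c_*$ be the infimum of those $c$ for which there is $\alpha>0$ such that $G(n,c/n)$ has a rigid subgraph on at least $\alpha n$ vertices with probability tending to one.

**Theorem 5.** *We have $c_*\le3$. Let $G\sim G(n,c/n)$ be independent of the locations, which are distributed as in Section 3.1.*

1. *If $c>c_*$, there are $\alpha,\varepsilon,\Delta,K>0$, depending only on $c$ and $\rho$, with the following property. Discard the edges at vertices of degree above $\Delta$ and run (3). With probability tending to one, on every input, the error is at most $K(\sigma+\delta)$ on some $\alpha n$ images.*
2. *If $c<c_*$, there is no $\alpha>0$ for which, with probability tending to one, exact directions determine $\alpha n$ locations up to scale and translation.*

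*Proof:* See Section D.2. □

## 6. Conclusions and Limitations

For bounded degrees and random locations, robustness to adversarial noise and outliers reduces to rigidity after deletions.

The proof gives very large constants. The exceptional set depends on the input, and the algorithm does not report it. The graph may depend on the location densities but not on the sampled points, so nearest-neighbor graphs of the samples are not covered. Neither are exactly planar configurations, which have no density in $\mathbb R^3$. It remains open whether $K_0$ can be polynomial in $1/\varepsilon$.

## References

[1] Z. He, H. Ruan, Q. Huang. A robust translation synchronization algorithm.

[2] O. Özyeşil, A. Singer, R. Basri. Stable camera motion estimation using convex programming. *SIAM J. Imaging Sci.*, 2015.

[3] O. Özyeşil, A. Singer. Robust camera location estimation by convex programming. *CVPR*, 2015.

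[4] P. Hand, C. Lee, V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 2018.

[5] G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.*, 2018.

[6] S. Li, Y. Shi, G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329.

[7] F. Chen, Y. Wang, Y. Shi. TriDE: Triangle-consistent translation directions for global camera pose estimation. arXiv:2605.06889.

[8] W. Whiteley. Some matroids from discrete applied geometry. *Contemp. Math.* 197, 1996.

[9] L. Lovász, Y. Yemini. On generic rigidity in the plane. *SIAM J. Algebraic Discrete Methods*, 1982.

[10] S. Kasiviswanathan, C. Moore, L. Theran. The rigidity transition in random graphs. arXiv:1010.3605.

[11] Y. Peled. On the $d$-rigidity phase transition in random graphs. arXiv:2605.25711.

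[12] A. Lew, E. Nevo, Y. Peled, O. Raz. Rigidity expander graphs. *Combinatorica*, 2025.

[13] A. Javanmard, A. Montanari. Localization from incomplete noisy distance measurements. arXiv:1103.1417.

[14] E. Arias-Castro, S. Vishwanath. Stability of sequential lateration and of stress minimization in the presence of noise. arXiv:2310.10900.

[15] W. Lück. Approximating $L^2$-invariants by their finite-dimensional analogues. *Geom. Funct. Anal.*, 1994.

[16] Z. Guo, Z. Zhang. Randomly punctured Reed–Solomon codes achieve the list decoding capacity over polynomial-size alphabets. *FOCS*, 2023.

[17] R. C. Buck. Partition of space. *Amer. Math. Monthly*, 1943.

[18] R. O'Donnell, Y. Wu, Y. Zhou. Hardness of Max-2Lin and Max-3Lin over integers, reals, and large cyclic groups. *CCC*, 2011.

[19] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. *J. Comput. System Sci.*, 1991.

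# Supplementary Material

## A. Proof of Proposition 1

For a minimizing partition,
$$r(F)\le\sum_kr(F_k)\le\sum_k(3|V(F_k)|-4)=r(F),$$
so every class is rigid.

Now let a rigid $H$ meet the classes $F_1,\dots,F_l$, and put $Y_k=V(F_k\cap H)$. By (2), $3|V(H)|-4\le\sum_k(3|Y_k|-4)$. Also,
$$|V(F_1\cup\dots\cup F_l)|\le|V(H)|+\sum_k\big(|V(F_k)|-|Y_k|\big).$$
Thus merging these classes does not increase the sum in (2). If the number of classes is minimal, then $l=1$. □

## B. Proof of Theorem 1

Section B.1 states four lemmas, Section B.2 derives the theorem from them, and Section B.3 proves them.

### B.1. Key Lemmas

A *system* $\mathcal B$ is a finite indexed family of subsets of $V$, called *bodies*, in which each vertex $v$ lies in $d(v)\le\Delta$ bodies. Repeated and empty bodies are allowed. Let $V(\mathcal B)$ be the union of the bodies and $N$ their number. Define
$$J(\mathcal B)=\sum_v(d(v)-1)^+,\qquad f(\mathcal B)=4N-3J(\mathcal B)=3|V(\mathcal B)|-\sum_B(3|B|-4).$$
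A *subsystem* is obtained by deleting bodies and vertices.

Let $A_{\mathcal B}$ be the matrix of the linear map
$$z=\big((u_v)_{v\in V(\mathcal B)},\,(m_B)_{B\in\mathcal B}\big)\ \longmapsto\ \big(u_v-m_B(t_v)\big)_{v\in B}.$$
Its number of columns minus its number of rows is $f(\mathcal B)$. Write $a_B$ for the scale of $m_B$. We call $z$ a *$K$-separated motion* of $\mathcal B$ if

- $\|u_v-m_B(t_v)\|\le1$ whenever $v\in B$, and
- $|a_B-a_{B'}|\ge K$ whenever two different bodies $B,B'$ share a vertex.

Both properties pass to subsystems.

Fix $0<\eta\le1/(6\Delta)$. A system is *overloaded* if $N\ge2$ and $f\le5-\eta J$. It is *critical* if it is overloaded and no proper subsystem is.

**Lemma 1.** *Let $Q$ be a nonzero integer polynomial in the coordinates of $s$ locations, of degree at most $D\ge1$ in each coordinate. Then $\Pr(|Q|\le y)\le(64\rho)^sy^{1/(2D)}$.*

*Proof:* See Section B.3.1. □

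**Lemma 2.** *The bodies of any system $\mathcal B$ can be partitioned into families $\mathcal C_k$ such that, for generic $t$,*
$$\dim\ker A_{\mathcal B}=f(\mathcal B)+\sum_k\big(4-f(\mathcal C_k)\big).$$

*Proof:* See Section B.3.2. □

The next lemma is the core of the argument.

**Lemma 3.** *For every $p\in(0,1)$ there is $K=K(\Delta,\rho,\eta,p)$ such that every critical system on $s$ vertices has a $K$-separated motion with probability at most $p^s$.*

*Proof:* See Section B.3.3. □

The last lemma removes rigid families that have too small a surplus for Lemma 3.

**Lemma 4.** *Suppose $\mathcal B$ has no overloaded subsystem. One can delete at most $\eta\Delta^2n$ vertices so that every family of at least two bodies then has $f\ge5$.*

*Proof:* See Section B.3.4. □

### B.2. Completing the Proof of Theorem 1

We prove the theorem with $4\varepsilon$ in place of $\varepsilon$. The case $\mu=0$ holds almost surely, so by scaling we assume $\mu=1$. Take $\eta=\min(1/(6\Delta),\varepsilon/\Delta^2)$. Choose $p$ with $2^{\Delta^2}p^\varepsilon\le e^{-1}$, and let $K$ be given by Lemma 3.

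**The good event.** Partition a subset of $E$ into connected classes, and use the vertex sets of the classes as bodies. Such a system is determined by the subset and by the adjacent edge pairs that lie in a common class. So there are at most $2^{\Delta^2n}$ such systems.

For each of them, fix a maximal collection of vertex-disjoint critical subsystems, and let $Z_2(\mathcal B)$ be the union of their vertex sets. These choices do not depend on $t$. By independence and Lemma 3, $\mathcal B$ has a $K$-separated motion with probability at most $p^{|Z_2(\mathcal B)|}$. A union bound shows that, with probability at least $1-e^{-n}$,
$$\text{every such }\mathcal B\text{ with a }K\text{-separated motion has }|Z_2(\mathcal B)|\le\varepsilon n. \tag{4}$$
Assume (4), and fix $u$.

**Clustering the edges.** Let $F=\{e:\|P_eu_e\|\le1\}$. For $e=(i,j)\in F$, define the motion $m_e$ by
$$a_e=u_e^Tt_e/\|t_e\|^2,\qquad b_e=u_i-a_et_i.$$
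It fits $u$ to within $1$ at both ends of $e$. Hence adjacent edges of $F$ satisfy $\|b_e-b_{e'}\|\le|a_e-a_{e'}|+2$. Call $|a_e-a_{e'}|$ the *gap* of the pair.

Put $\Lambda=8(4K+2)\Delta^2/\varepsilon$. There are at most $\Delta^2n$ adjacent pairs. So for some $L=2\Lambda^k$ with $0\le k\le\lceil\Delta^2/\varepsilon\rceil$, at most $\varepsilon n$ pairs have gap in $(L,\Lambda L]$.

Tile $\mathbb R^4$ by cubes of side $\ell=8L\Delta^2/\varepsilon$, with a uniformly random shift. The motions of a pair with gap at most $L$ differ by at most $2L$ in each coordinate. They fall in different cubes with probability at most $8L/\ell=\varepsilon/\Delta^2$. Fix a shift that splits at most $\varepsilon n$ such pairs.

Let $Z_1$ contain the common vertex of every pair of these two exceptional kinds. Then $|Z_1|\le2\varepsilon n$.

Partition the edges of $F$ that avoid $Z_1$ by the equivalence relation generated by "adjacent, with motions in the same cube". Let $\mathcal B$ be the resulting system. For each body $B$, let $m_B$ be the motion of one of its edges. Then
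$$\|u_v-m_B(t_v)\|\le1+\ell+\sqrt3\,\ell\le4\ell\qquad(v\in B). \tag{5}$$

Suppose two different bodies share a vertex $v$. Their edges at $v$ lie in different cubes. Since $v\notin Z_1$, the gap of these edges exceeds $\Lambda L$. Therefore
$$|a_B-a_{B'}|\ge\Lambda L-2\ell=4\ell K.$$
Dividing $u$ and all $m_B$ by $4\ell$ gives a $K$-separated motion. By (4), the set $Z_2=Z_2(\mathcal B)$ has at most $\varepsilon n$ vertices.

**Rigid subgraphs lie in one body.** By maximality of the collection, $\mathcal B-Z_2$ has no overloaded subsystem. Lemma 4 gives a further set $Z_3$ of at most $\varepsilon n$ vertices. Put $Z=Z_1\cup Z_2\cup Z_3$.

Let $H\subseteq F$ be rigid and avoid $Z$, and suppose it meets at least two classes. For each class that it meets, let $Y_B\subseteq B\setminus Z$ be the vertex set of the edges of $H$ in that class. By (2),
$$\sum_B(3|Y_B|-4)\ge3|V(H)|-4,$$
so the family $(Y_B)$ has $f\le4$. Enlarging each $Y_B$ to $B\setminus Z$ cannot decrease $J$, and so cannot increase $f$. This contradicts Lemma 4.

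Thus $H$ lies in one class, and (5) proves the theorem with $K_0=64\Delta^2\Lambda^{\lceil\Delta^2/\varepsilon\rceil}/\varepsilon$. □

### B.3. Proofs of the Lemmas in Section B.1

#### B.3.1 Proof of Lemma 1

For every complex $\zeta$, we have $\int_{-1}^1|x-\zeta|^{-1/2}dx\le4$. Let $g$ be a univariate polynomial of degree at most $D$ with leading coefficient $c$. Factoring $g$ and applying Hölder's inequality gives
$$\int_{-1}^1|g|^{-1/(2D)}\le4|c|^{-1/(2D)}.$$
Apply this to the $3s$ coordinates in turn, each time passing to the leading coefficient. The last coefficient is a nonzero integer, so $\mathbb E|Q|^{-1/(2D)}\le\rho^s4^{3s}$. Markov's inequality finishes the proof. □

#### B.3.2 Proof of Lemma 2

The kernel has dimension $f(\mathcal B)+\nu$, where $\nu$ is the dimension of the space of row dependencies. A body with at most one vertex takes part in no dependency. We make it a family by itself, with $f=4$.

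For any other body $B$, eliminating $m_B$ leaves $3|B|-4$ independent conditions on $u$. They are equivalent to the direction constraints of the complete graph on $B$. If $F$ is the union of these complete graphs, then
$$\nu=\sum_{|B|\ge2}(3|B|-4)-r(F).$$
By Proposition 1, some minimizing partition of $F$ keeps each complete graph within one class. Group the bodies by class. Then
$$\nu=\sum_k\Big(\sum_{B\in\mathcal C_k}(3|B|-4)-3|V(\mathcal C_k)|+4\Big)=\sum_k\big(4-f(\mathcal C_k)\big).\qquad\square$$

#### B.3.3 Proof of Lemma 3

Here $C,c>0$ and all implied constants depend only on $\Delta,\rho,\eta$. Let $\mathcal B$ be critical with $s$ vertices.

Every vertex has $d(v)\ge2$, because deleting a vertex with $d(v)=1$ changes neither $N$ nor $J$. Every body has at least two vertices. For $N=2$ this holds because overloading forces $J\ge2$. For $N\ge3$, deleting a smaller body would preserve overloading. In particular, $N,J\le\Delta s$.

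Set $\gamma=\eta/(750\Delta)$ and $s_0=5/\gamma$.

**Small systems.** Suppose $s<s_0$. Since $f(\mathcal B)\le4$, there is an inclusion-minimal family $\mathcal C\subseteq\mathcal B$ with at least two bodies and $f(\mathcal C)\le4$. Every nonempty proper subfamily has $f\ge4$. By Lemma 2, the generic kernel of $A_{\mathcal C}$ therefore has dimension at most $4$. So it consists of the vectors in which all bodies have the same motion.

Two bodies of $\mathcal C$ meet, so a $K$-separated motion lies at distance at least $K/2$ from this kernel. Its image has norm at most $C$. Hence the smallest nonzero singular value is at most $C/K$, and so is the absolute value of a fixed generically nonzero minor of maximal size. By Lemma 1, this has probability at most $CK^{-1/(2\Delta)}$. For large $K$, that is at most $p^{s_0}\le p^s$.

From now on $s\ge s_0$. Two bodies share at most one vertex, since two bodies on two common vertices already form an overloaded system.

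**Step 1: selecting vertices.** Call $v$ *light* if $d(v)=2$, or if $d(v)=3$ and all three of its bodies have two vertices. Put
$$w(v)=\sum_{B\ni v}\Big(3-\frac4{|B|}\Big).$$
Always $w(v)\ge2$, and $w(v)\ge11/3$ if $v$ is not light.

Deleting one vertex destroys overloading, so $(3-\eta)(J-\Delta)<4N-5$. Consequently,
$$\sum_vw(v)=3s+3J-4N\le3s+\eta\Delta s+3\Delta\le\tfrac{10}3s.$$
It follows that at least $s/5$ vertices are light.

Order each body cyclically. The *witnesses* of a light vertex $v$ in a body $B\ni v$ are the next vertex if $|B|=2$, and the next two vertices otherwise. The *patch* of $v$ consists of $v$ and all its witnesses. A patch has at most five vertices, and each vertex lies in at most $2\Delta+1$ patches. A greedy choice gives a set $I$ of light vertices with disjoint patches and $|I|\ge s/(75\Delta)$. Thus $\eta|I|\ge10\gamma s$.

For each $v\in I$, select $g_v$ pairs of witnesses as follows. Semicolons separate the bodies at $v$.

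| Witnesses | Selected pairs | $g_v$ |
|---|---|---|
| $i\,;\,j$ | $ij$ | 1 |
| $i,i'\,;\,j$ | $ij,\ i'j$ | 2 |
| $i,i'\,;\,j,j'$ | $ij,\ i'j,\ ij'$ | 3 |
| $i\,;\,j\,;\,k$ | $ij,\ jk,\ ki$ | 3 |

In every row, $g_v=3(d(v)-1)-h_v$, where $h_v$ is the number of two-vertex bodies at $v$. Let $M=\sum_{v\in I}g_v\le3s$.

**Step 2: the remainder has fewer than $M$ degrees of freedom.** Form $\mathcal B'$ by deleting $I$ and the two-vertex bodies that meet $I$. Deleting $v$ raises $f$ by $3(d(v)-1)$. Deleting a leftover one-vertex body then lowers $f$ by $1$, because its vertex lies in another body and loses only this one. Hence every witness remains in $V(\mathcal B')$, and
$$f(\mathcal B')=f(\mathcal B)+M,\qquad J(\mathcal B')\le J(\mathcal B)-|I|.$$

Apply Lemma 2 to $\mathcal B'$. No family $\mathcal C_k$ is overloaded, so $4-f(\mathcal C_k)\le\eta J(\mathcal C_k)$. Also $\sum_kJ(\mathcal C_k)\le J(\mathcal B')$. The generic kernel of $A=A_{\mathcal B'}$ therefore has dimension at most
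$$5-\eta J(\mathcal B)+M+\eta\big(J(\mathcal B)-|I|\big)\le M-9\gamma s. \tag{6}$$

**Step 3: two unlikely events.** Put $q=\lfloor K^{1/3}\rfloor$ and $\theta=q^{-\gamma}$, with $K$ large.

Let $r$ be the generic rank of $A$, and let $Q$ be a generically nonzero $r\times r$ minor. It has degree at most $\Delta$ in each coordinate. Since $\|A\|_F^2\le Cs$ and $y\le e^{y^2/2}$, the product of any collection of singular values is at most $C^s$.

If at least $\gamma s$ of the $r$ largest singular values are at most $1/q$, then $|Q|\le C^sq^{-\gamma s}$. By Lemma 1, this event has probability at most $(Cq^{-c})^s$.

Let $W$ be the span of the right singular vectors of $A$ with singular value at most $1/q$, including the kernel. Outside the event just described, (6) gives
$$D:=\dim W\le M-8\gamma s. \tag{7}$$
The space $W$ depends only on the locations outside $I$.

For a selected pair $ij$ at $v$, set
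$$n_{ij}=(t_i-t_v)\times(t_j-t_v),$$
so that $\|n_{ij}\|\le4$. Call $v$ *regular* if its $g_v$ vectors $n_{ij}$ span a parallelepiped of $g_v$-dimensional volume at least $\theta$.

The squared volume is an integer polynomial of bounded degree in the locations of the patch. It is nonzero: take $t_v=0$, put $t_i,t_j$ at the first two standard basis vectors, and put the other witnesses at the third. By Lemma 1, $v$ is irregular with probability at most $C\theta^c$. These events are independent because the patches are disjoint. So the probability that more than $\gamma s$ vertices of $I$ are irregular is at most $(Cq^{-c})^s$.

**Step 4: a separated motion predicts the deleted locations.** Suppose neither event of Step 3 occurs, and that $\mathcal B$ has a $K$-separated motion. Let $z$ be its restriction to $\mathcal B'$. Define the linear maps
$$T_{ij}(z)=(t_i-t_j)\times(u_i-u_j).$$
They depend only on locations outside $I$.

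Let $i\in B$ and $j\in B'$ be a selected pair at $v$. The vectors $u_i-u_v$ and $u_j-u_v$ are within $2$ of $a_B(t_i-t_v)$ and $a_{B'}(t_j-t_v)$, respectively. Expanding the cross product gives
$$\|T_{ij}(z)-(a_B-a_{B'})\,n_{ij}\|\le8. \tag{8}$$

Write $z=z_0+z_1$ with $z_0\in W$ and $z_1\perp W$. Since $\|Az\|^2\le\Delta s$, we have $\|z_1\|^2\le\Delta sq^2$. So on all but $\gamma s$ of the patches, the witness coordinates of $z_1$ have norm at most $q\sqrt{\Delta/\gamma}$. Let $I'$ consist of the regular vertices of $I$ whose patches have this property. Then $|I\setminus I'|\le2\gamma s$.

For a selected pair at $v\in I'$, regularity gives $\|n_{ij}\|\ge\theta/16$, and (8) gives
$$T_{ij}(z_0)=(a_B-a_{B'})\,n_{ij}+O(q).$$
Thus $T_{ij}(z_0)\ne0$, and the lines spanned by $T_{ij}(z_0)$ and $n_{ij}$ make an angle of at most $Cq/(K\theta)\le1/q$.

**Step 5: counting predictions.** Condition on locations outside $I$ for which (7) holds. In each plane $(t_i-t_j)^\perp$, choose $q$ linear functionals whose kernels are lines spaced at angle $\pi/q$. Composing them with the maps $T_{ij}$ gives $Mq$ functionals on $W$. By the face count for hyperplane arrangements [17], the number of their sign vectors in $\{-,0,+\}^{Mq}$ is at most
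$$\sum_{k\le D}2^k\binom{Mq}{k}\le q^De^{2M}.$$

Fix a representative in $W$ for each sign vector. Let $\xi_{ij}$ be the unit vector along its image under $T_{ij}$, when that image is nonzero.

Take the sign vector of $z_0$ and a selected pair at $v\in I'$. The lines of $\xi_{ij}$ and $n_{ij}$ make an angle of at most $(1+\pi)/q$. Since $n_{ij}\perp t_v-t_i$,
$$|\xi_{ij}^T(t_v-t_i)|\le10/q. \tag{9}$$
The unit vectors along the $n_{ij}$ at $v$ span volume at least $\theta/64$. For large $q$, the $\xi_{ij}$ at $v$ therefore span volume at least $\theta/128$. So (9) confines $t_v$ to a subset of the unit ball of volume at most $Cq^{-g_v}/\theta$.

This subset is determined by the sign vector and the conditioned locations. The $t_v$ with $v\in I$ are still independent, and $\sum_{v\in I'}g_v\ge M-6\gamma s$. Summing over all sets $I'$ and all sign vectors, the conditional probability is at most
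$$2^s\cdot q^De^{2M}\cdot(C/\theta)^s\,q^{-M+6\gamma s}\le(Cq^{-\gamma})^s,$$
by (7) and $\theta=q^{-\gamma}$.

Adding the two events of Step 3 gives a total of at most $(Cq^{-c})^s$. This is at most $p^s$ for large $K$. □

#### B.3.4 Proof of Lemma 4

Consider the triples $(B,v,k)$ with $v\in B$ and $k\in\{1,2,3\}$. For a set $T$ of triples and a family $\mathcal C$ of bodies, let $d_T(\mathcal C,v,k)$ count the $B\in\mathcal C$ with $(B,v,k)\in T$. Define
$$f_T(\mathcal C)=4|\mathcal C|-\sum_{v,k}\big(d_T(\mathcal C,v,k)-1\big)^+.$$
This function is submodular in $\mathcal C$. It equals $f$ when $T$ contains all triples.

Choose $T$ maximal subject to $f_T(\mathcal C)\ge5$ whenever $|\mathcal C|\ge2$. The empty set satisfies this condition. Call $\mathcal C$ *tight* if $f_T(\mathcal C)=5$. By submodularity, two tight families with at least two common bodies have a tight union. So each pair of bodies lies in at most one maximal tight family.

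Let $(B,v,k)\notin T$. Adding it lowers each value of $f_T$ by at most one, and must violate the condition. Hence some tight family $\mathcal C$ contains $B$ and has $d_T(\mathcal C,v,k)\ge1$. Charge the triple to a maximal tight family containing $\mathcal C$.

Adding the triples charged to a maximal tight family $\mathcal C$ lowers its value by one each. As $\mathcal C$ is not overloaded, their number is at most
$$5-f(\mathcal C)<\eta J(\mathcal C).$$
Now $J(\mathcal C)$ is at most the number of ways to choose a vertex and two bodies of $\mathcal C$ containing it. Summed over maximal tight families, this is at most $\Delta^2n$.

So at most $\eta\Delta^2n$ triples are missing from $T$. After their vertices are deleted, each family of at least two bodies has $f\ge f_T\ge5$. □

## C. Proofs of Theorems 2, 3 and 4

### C.1. Proof of Theorem 2

We first choose $\kappa$. An edge has $\|t_e\|\le2\kappa$ with probability at most $34\rho\kappa^3$. If more than $\varepsilon n$ edges do, they contain a matching of size at least $\varepsilon n/(2\Delta)$. That has probability at most $2^{\Delta n}(34\rho\kappa^3)^{\varepsilon n/(2\Delta)}$, which is at most $e^{-n}$ for small $\kappa$.

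Assume that at most $\varepsilon n$ edges are this short and that the conclusion of Theorem 1 holds. Since $\operatorname{err}\le1$, we may take $\sigma+\delta\le1/K$ with $K$ as large as needed. In particular, $\sigma\le1/2$ and $\delta\le\varepsilon\kappa/3$.

The truth is feasible for (3). Indeed, an inlier has $v_e^Tt_e\ge\|t_e\|/2$. It contributes nothing to the last constraint unless it is short, and then contributes at most $\kappa$. An outlier contributes at most $3$. The objective at $t$ is at most $2\sigma|E|+2\delta n\le\Delta(\sigma+\delta)n$.

For a solution $x$, call an edge *bad* if it is an outlier, if $\|(I_3-v_ev_e^T)x_e\|>\Delta(\sigma+\delta)/\varepsilon$, or if $v_e^Tx_e<\kappa/2$. These three kinds number at most $\varepsilon n$, $\varepsilon n$ and $4\varepsilon n$. For an inlier, $\|P_e-(I_3-v_ev_e^T)\|\le\sigma$. So every edge that is not bad satisfies
$$\|P_ex_e\|\le\mu:=(\Delta/\varepsilon+2)(\sigma+\delta).$$

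Apply Theorem 1 to $x$ and $\mu$, and add one endpoint of each bad edge to $Z$. Then $|Z|\le7\varepsilon n$. On a rigid $H\subseteq G-Z$, we obtain $\|x_i-at_i-b\|\le K_0\mu$ for some $a,b$. Any edge $e$ of $H$ gives
$$\kappa/2\le v_e^Tx_e\le a\,v_e^Tt_e+2K_0\mu,\qquad0\le v_e^Tt_e\le2. \tag{10}$$
For large $K$ we have $K_0\mu\le\kappa/8$, and so $a\ge\kappa/8$. Dividing by $a$ gives $\operatorname{err}(x,H)\le8K_0\mu/\kappa$. □

The same proof applies to a feasible $x$ whose objective is within $\xi n$ of the optimum, with $\sigma+\delta+\xi$ in place of $\sigma+\delta$.

### C.2. Proof of Theorem 3

Work on the event of Section C.1, on which $t$ is almost surely admissible and generic.

**Part 1.** We may assume $\sigma\le1/K$. Outside at most $2k$ edges, the directions of $x_e$ and $t_e$ differ by at most $2\sigma$, so $\|P_ex_e\|\le4\sigma$. Apply Theorem 1 with $\mu=4\sigma$.

Delete those $2k$ edges, the edges with $\|x_e\|\le2\kappa$, and the edges meeting $Z$. This removes at most $2k+2\Delta\varepsilon n$ edges. On each remaining rigid subgraph, (10) holds with $t_e/\|t_e\|$ in place of $v_e$. It gives $\operatorname{err}(x,H)\le32K_0\sigma/\kappa$.

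**Part 2.** Let $S$ be a set of at most $2k$ edges attaining $R(2k)$, and put $F=E\setminus S$. Take a generic solution $u$ of $P_eu_e=0$, $e\in F$. For small $\lambda>0$, the configuration $x=t+\lambda u$ is admissible and has the same directions as $t$ on $F$.

Split $S$ into two sets of size at most $k$. Let the input follow $x$ on the first set and $t$ on all other edges. Both configurations are then $(0,k)$-explanations.

Suppose $\operatorname{err}(x,X)=0$ with $|X|\ge2$. Then $u$ agrees with a motion on $X$. Since $u$ is generic, every solution does. Thus adding the complete graph on $X$ to $F$ does not change the rank.

By Proposition 1, some minimizing partition of the enlarged edge set keeps this complete graph in one class. Restrict the partition to $F$. The sum in (2) cannot decrease, so no class loses a vertex and the restricted partition is minimizing. Its class covering $X$ is rigid. Hence $|X|\le R(2k)$. □

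### C.3. Proof of Theorem 4

Consider systems of equations $y_i-y_j=c_{ij}$ with integer constants. O'Donnell, Wu and Zhou [18] prove the following under the Unique Games Conjecture. For every small $\beta>0$ there is $Q$ such that, with $|c_{ij}|\le Q$, it is NP-hard to distinguish two cases: some integer assignment satisfies a $1-\beta$ fraction of the equations, or none satisfies a $\beta$ fraction.

Replace each variable by one copy per equation, and join the copies by equalities along a bounded-degree expander [19]. This preserves the minimum number of violated equations. So we may assume $N$ variables and a simple constraint graph whose degree is at most an absolute constant $d_0$. A yes-instance has an assignment violating at most $\beta N$ equations. In a no-instance, every integer assignment violates at least $N/4$.

Create images $i,i'$ for each variable, so that $n=2N$. Join $i$ to $i'$. For each equation, join $\{i,i'\}$ completely to $\{j,j'\}$. Draw points $p_k$ independently and uniformly from the ball of radius $1/2$, and fix a vector $h$ of length $1/(2QN)$. The input on $ii'$ is the direction of $p_i-p_{i'}$. For $k\in\{i,i'\}$ and $l\in\{j,j'\}$, it is the direction of $p_k-p_l+c_{ij}h$.

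In a yes-instance, the assignment can be taken to satisfy $|y_i|\le QN$. The locations $t_k=p_k+y_ih$, for $k\in\{i,i'\}$, then fit our model with $\Delta=2d_0+1$, $\rho=2$, $\sigma=0$ and at most $2\beta n$ outliers. Take $\beta\le\min(\delta/2,1/20)$ and $\varepsilon_0=1/(20d_0)$.

Run the supposed algorithm and obtain $x$. For each equation, compute the error of $x$ on its four images against the reference points
$$(p_i+c_{ij}h,\ \ p_{i'}+c_{ij}h,\ \ p_j,\ \ p_{j'}).$$
This is a convex program of constant size. Solve it accurately enough to *confirm* the equation whenever the error is at most $n^{-6}$, and never when it is at least $2n^{-6}$.

In a yes-instance, the guarantee confirms every satisfied equation whose four images avoid the exceptional set, since they form a complete graph. So with probability at least $2/3$, at most $\beta N+d_0\varepsilon_0n<N/4$ equations are unconfirmed.

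We show that in any instance, with probability $1-o(1)$, the confirmed equations have a common integer solution. With that probability, $\|p_i-p_{i'}\|\ge1/n$ for all $i$. The fitted scales of two confirmed equations that share a variable then have ratio $1+O(n^{-5})$. Along a simple cycle of confirmed equations, all scales are therefore within a factor $1+O(n^{-4})$ of one scale $a$. For each equation of the cycle,
$$a(x_i-x_j)=p_i-p_j+c_{ij}h+O(n^{-4}).$$
Summing around the cycle gives $\|(\sum\pm c_{ij})h\|=O(n^{-3})$. Since $\|h\|=1/(Qn)$, the integer $\sum\pm c_{ij}$ is zero for large $n$, and a common solution exists.

Thus a no-instance leaves at least $N/4$ equations unconfirmed. Counting unconfirmed equations decides an NP-hard problem in $\mathsf{BPP}$, a contradiction. □

## D. Proofs for Section 5

### D.1. Proof of Proposition 2

Delete at most $\delta n$ edges, and take a minimizing partition of the rest. Its classes are rigid. Let $w(v)$ be the sum of $3-4/|V(F_k)|$ over the classes at $v$. By (2), $\sum_vw(v)\le3n$.

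Fix $g\ge8$. Call $v$ *typical* if it lost no edge and is not within distance $g$ of a cycle of length at most $g$. All but $(2\delta+o(1))n$ vertices are typical.

A rigid graph on at least three vertices is connected and contains a cycle. So each class at a typical vertex is a single edge or has more than $g$ vertices. A typical vertex in exactly one class has $w\ge3-4/g$. A typical vertex in several classes has $w\ge7/2$. Since $\sum_vw(v)\le3n$, at most $(8/g+12\delta+o(1))n$ typical vertices lie in several classes.

Remove these vertices and the atypical ones. Every remaining connected component lies in one class. By expansion, for large $g$ and small $\delta$, the largest component misses only $O(1/g+\delta)n$ vertices. This proves robust rigidity.

Now let the maximum degree be at most $3$. A rigid subgraph on $k$ vertices has at least $(3k-4)/2$ edges, so at most four other edges of $G$ touch it. Being connected, it is determined by those edges and one of its vertices. Hence there are $O(n^5)$ rigid subgraphs.

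Delete each edge independently with probability $\delta/3$. With probability tending to one, at most $\delta n$ edges are deleted and every rigid subgraph on at least $n/2$ vertices loses an edge. So $R(\delta n)<n/2$ for every $\delta>0$ and all large $n$. □

### D.2. Proof of Theorem 5

Call $2|F|-r(F)$ the *surplus* of $F$. Adding an edge changes it by an amount between $0$ and $2$. All statements below hold with probability tending to one.

If $c>3$, the surplus of $G$ is at least $2\gamma n$ for some constant $\gamma>0$, because $r\le3n$. The same holds if $c>c_*$. To see this, first expose $G(n,c'/n)$ with $c_*<c'<c$, which has a rigid subgraph of linear size. The remaining edges include linearly many inside its vertex set, and none of these raises the rank.

We claim that such a surplus forces a rigid subgraph of linear size, even after any $8\varepsilon n$ vertices are deleted. Standard first-moment estimates give constants $\varepsilon,\alpha>0$ such that:

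- any $8\varepsilon n$ vertices meet at most $\gamma n/2$ edges;
- any $k\le\alpha n$ vertices span at most $1.1k$ edges;
- there are $o(n)$ cycles of length at most $5$.

After the deletion, the surplus is at least $\gamma n$. For a minimizing partition, it equals
$$\sum_j\big(2|F_j|-3|V(F_j)|+4\big).$$
A class on $k\le\alpha n$ vertices is rigid, so $3k-4\le2.2k$ and $k\le5$. Single edges contribute zero. Every other small class contains a short cycle, so together these contribute $o(n)$. Hence some class has more than $\alpha n$ vertices. This proves the claim, and also shows $c_*\le3$.

For part 1, choose $\Delta$ so that at most $\varepsilon n$ vertices have larger degree, and discard their edges. Theorem 2 excludes at most $7\varepsilon n$ further vertices. The claim then supplies a rigid subgraph on at least $\alpha n$ vertices to which its error bound applies.

For part 2, use the rank argument of Section C.2 with $k=0$, which needs no degree bound. It shows that a set of at least two locations determined by exact directions lies in a rigid subgraph. The definition of $c_*$ finishes the proof. □
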